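\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand\IR{\mathbb{R}}
\newcommand\IE{\mathbb{E}}
\newcommand\IP{\mathbb{P}}
\newcommand\calO{\mathcal{O}}
\newcommand\calI{\mathcal{I}}
\newcommand\calQ{\mathcal{Q}}
\newcommand\calT{\mathcal{T}}
\newcommand\OUI{\mathcal{O}\cup\mathcal{I}}
\newcommand\fmom{\hat f_{MoM}}

\title{An Elementary Proof of the Error Bound \\ for Median-of-Means Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the finite-sample $L_\infty$ error bound of Humbert, Le~Bars, Minvielle and Vayatis for the Median-of-Means Kernel Density Estimator (MoM-KDE) in the presence of arbitrary outliers. Their argument counts deviating blocks and imports a uniform bound that rests on Talagrand's inequality and Vapnik--Chervonenkis theory. Here the median is trapped between two half-sample averages, and these are controlled by Markov's inequality and a union bound over dyadic cubes. The proof covers every kernel and every norm allowed in the original statement. It also improves the factor $S|\log h|$, where $S$ is the number of blocks and $h$ the bandwidth, to $\max(S,|\log h|)$.
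\end{abstract}

\section{Introduction}

A density often has to be estimated from a sample in which some points cannot be trusted. For this purpose, \citet{humbert2020} proposed to cut the sample into $S$ blocks, compute a Kernel Density Estimator (KDE) of bandwidth $h$ on each, and take the pointwise median. Their main theorem (Proposition~1 of that preprint) bounds the $L_\infty$ error of this MoM-KDE with high probability, whatever the values of the outliers.

Its proof has two layers. The outer one discards the blocks that contain an outlier and counts, with Hoeffding's inequality, how many of the others deviate. The inner one is a uniform bound for the KDE on a single block, quoted from \citet{sriperumbudur2012}. Most of the difficulty lies there: such bounds combine Talagrand's concentration inequality with an estimate of the expected supremum over a class of Vapnik--Chervonenkis (VC) type \citep{gine2002,kim2019}. The VC property is moreover delicate when, as in the theorem, the kernel is built on an arbitrary norm. Indeed, the translates of a convex body in $\IR^3$ can shatter arbitrarily large sets (\citealp{naszodi2010}; see \citealp{bhusal2026} for norms).

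Later work keeps these two layers. The counting can be shortened to a union bound over the clean blocks, which is, as we recall it, the route of the conference version \citep{humbert2022}. This costs an extra $\log S$ and leaves the inner layer untouched. \citet{lovas2026} extended the counting argument to mixing sequences. For the KDE alone, \citet{portier2026} recently avoided Talagrand's inequality by means of symmetrization and shatter coefficients. His density bound is stated on the real line and has $\log n$ in place of $|\log h|$, so it does not give the theorem.

\paragraph{Contributions.} We prove the theorem in full without quoting any concentration or empirical process result. The proof rests on three observations.
\begin{enumerate}[leftmargin=*]
\item A median of block means lies between two half-sample means. Since the kernel is bounded, an outlier barely moves such a mean. There is thus no need to identify clean blocks or to count deviating ones.
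\item Markov's inequality applied to $\cosh-1$ gives an exponential tail bound with the second moment as a prefactor. Such bounds can be summed over an infinite grid, so $\IR^d$ is handled without truncation.
\item The oscillation of the kernel at scale $\eta$ has integral $O(\eta)$, by the formula for the volume of a ball. This replaces VC theory.
\end{enumerate}

Several ingredients are borrowed. The telescoping sum over dyadic cubes is the simplest case of chaining with brackets \citep{dudley1978,ossiander1987}. The estimate of exponential moments is the one behind Bernstein's inequality, and $\cosh-1$ is a classical Orlicz function. Bounding the effect of an outlier by the height of the kernel is standard for the ordinary KDE; see \citet{liu2019}. Controlling the means of all large subsamples at once is close to the notion of resilience of \citet{steinhardt2018}. The contribution of this paper is to combine them into a short complete proof.

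\section{Median-of-Means Kernel Density Estimation}

Let $X_1,\dots,X_n$ be points of $\IR^d$, $K$ a kernel and $h>0$ a bandwidth. The KDE computed from a non-empty set $T\subseteq\{1,\dots,n\}$ of indices is
\[
\hat f_T(x)=\frac1{|T|h^d}\sum_{i\in T}K_x(X_i),\qquad\text{where}\quad K_x(y)\triangleq K\Big(\frac{y-x}{h}\Big).
\]

\subsection{Outlier setup}

The data follow the $\OUI$ model of \citet{lecue2019}. The indices are split into two fixed, unknown sets $\calI$ and $\calO$. The inliers $(X_i)_{i\in\calI}$ are independent with common density $f$. The outliers $(X_i)_{i\in\calO}$ are arbitrary and may depend on everything else. For a bounded Borel function $g$ and a set $A$ of indices, we write
\[
Pg\triangleq\int g(y)f(y)\,dy,\qquad Z_A(g)\triangleq\sum_{i\in A}\big(g(X_i)-Pg\big).
\]
A statement holds \emph{with probability at least $p$} if it is true throughout some event of probability at least $p$.

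\subsection{MoM-KDE}

\begin{Definition}(MoM Kernel Density Estimator)
Split $\{1,\dots,n\}$, independently of the inliers, into blocks $B_1,\dots,B_S$ of $n/S$ indices each. The MoM-KDE is
\[
\fmom(x)=\operatorname{Median}\big(\hat f_{B_1}(x),\dots,\hat f_{B_S}(x)\big).
\]
For even $S$, any value between the two middle ones may be used.
\end{Definition}

As in the proof of \citet{humbert2020}, the error bound concerns the median itself, before any normalization by its integral. We condition on the blocks and treat them as fixed.

Let $\calT$ be the family of all unions of $\lceil S/2\rceil$ blocks. It has at most $2^S$ members, each of size at least $n/2$. A median of $S$ numbers is at least the average of the $\lceil S/2\rceil$ smallest and at most the average of the $\lceil S/2\rceil$ largest. Since the blocks have equal sizes, for every $x$,
\begin{equation}\label{eq:sandwich}
\min_{T\in\calT}\hat f_T(x)\;\le\;\fmom(x)\;\le\;\max_{T\in\calT}\hat f_T(x).
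\end{equation}
No other property of the median will be used.

\section{Theoretical analysis}

This section lists the hypotheses and states the results. All three statements are proved in Appendix~\ref{app:proofs}.

\subsection{Setup and assumptions}

Fix any norm $\|\cdot\|$ on $\IR^d$. The hypotheses are those of \citet{humbert2020}.
\begin{itemize}[leftmargin=*]
\item[] \textbf{Assumption 1.} (Bounded density) $M\triangleq\|f\|_\infty$ is finite.
\item[] \textbf{Assumption 2.} (Density kernel) $K$ is non-negative and has integral $1$.
\item[] \textbf{Assumption 3.} (Radial monotone kernel) $K(u)=k(\|u\|)$ with $k:\IR_+\to\IR_+$ non-increasing.
\item[] \textbf{Assumption 4.} (Light tail) For some $\rho,C_\rho>0$ and all large $r$, $k(r)\le C_\rho\exp(-r^\rho)$.
\end{itemize}
In particular $0\le K\le\kappa\triangleq k(0)$. The kernel may be discontinuous, and neither $K$ nor $f$ needs to have compact support.

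\begin{Definition}(H\"older densities)
For $0<\alpha\le1$ and $L>0$, the class $\mathcal P(\alpha,L)$ consists of the probability densities $f$ on $\IR^d$ with $|f(x)-f(x')|\le L\|x-x'\|^\alpha$ for all $x,x'$.
\end{Definition}

Throughout, $C_2\triangleq L\int\|u\|^\alpha K(u)\,du$. Assumption 4 serves only to make this constant finite.

\subsection{\texorpdfstring{{\boldmath$L_\infty$}}{L-infinity} error bounds for MoM-KDE}

We begin with a bound that involves the inliers only.

\begin{lemma}\label{lem:kde}(Uniform deviation without anomalies)
Under Assumptions 1 to 3, there is a constant $C_0$, depending only on $M$, $d$ and $K$, with the following property. If $A\subseteq\calI$, $h\in(0,1)$ and $t\ge\max(1,|\log h|)$, then with probability at least $1-e^{-2t}$,
\[
\sup_{x\in\IR^d}|Z_A(K_x)|\le C_0\sqrt{t(nh^d+t)}.
\]
\end{lemma}

A union bound over $\calT$ and the inequalities \eqref{eq:sandwich} carry this over to the MoM-KDE.

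\begin{proposition}\label{prop:general}($L_\infty$ error bound for any number of outliers)
Let $f\in\mathcal P(\alpha,L)$ and let Assumptions 1 to 4 hold. If $h\in(0,1)$ and $t\ge\max(S,|\log h|)$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:general}
\|\fmom-f\|_\infty\le\frac{2C_0\sqrt{t(nh^d+t)}+2\kappa|\calO|}{nh^d}+C_2h^\alpha.
\end{equation}
\end{proposition}

The smallest admissible $t$ gives the main theorem of \citet{humbert2020}.

\begin{proposition}\label{prop:main}(The error bound of Humbert, Le Bars, Minvielle and Vayatis)
Let $f\in\mathcal P(\alpha,L)$ and let Assumptions 1 to 4 hold. Take any $h\in(0,1)$ and any sufficiently small $\delta>0$, and set
\[
\gamma=\log\frac{2(2+\delta)}{\delta},\qquad\Delta=\frac1{2+\delta}-\frac{|\calO|}{S}.
\]
If $S>(2+\delta)|\calO|$, $nh^d\ge S\gamma$ and $nh^d\ge S|\log h|$, then with probability at least $1-e^{-S}\ge1-\exp(-2\Delta^2S)$,
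\begin{equation}\label{eq:main}
\|\fmom-f\|_\infty\le C_1\sqrt{\frac{S\gamma|\log h|}{nh^d}}+C_2h^\alpha,
\end{equation}
where $C_1=6C_0+3\kappa$ depends only on $\|f\|_\infty$, $d$ and $K$.
\end{proposition}

The original statement does not quantify ``sufficiently small''. Our proof needs only
\begin{equation}\label{eq:small}
\gamma|\log h|\ge1/3.
\end{equation}
Since $\gamma=\log(2+4/\delta)$, this holds for \emph{every} $\delta>0$ when $h\le1/2$. For any $h\in(0,1)$, it holds once $\delta\le4\exp(-1/(3|\log h|))$. The threshold on $\delta$ has to depend on $h$: Example~\ref{ex:h} in the appendix shows that, for each fixed $\delta$, the conclusion becomes false as $h\to1$.

Proposition~\ref{prop:general} also improves the rate. Suppose $|\calO|\le S<n$, and take $t=\max(S,\log n)$ and $h=(t/n)^{1/(2\alpha+d)}$. The right-hand side of \eqref{eq:general} is then of order
\[
\Big(\frac{S+\log n}{n}\Big)^{\alpha/(2\alpha+d)},\qquad\text{against}\qquad\Big(\frac{S\log n}{n}\Big)^{\alpha/(2\alpha+d)}
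\]
in \citet{humbert2020}. Finally, for a given $t$ the right-hand side of \eqref{eq:general} does not involve $S$. The ordinary KDE, which is the case of one block, therefore obeys the same bound on the same contaminated sample.

\section{Conclusion}

The $L_\infty$ guarantee for MoM-KDE follows from a comparison with half-sample averages, Markov's inequality and a volume computation, and this route gives a sharper bound than the original one. It also shows that the guarantee comes from the boundedness of the kernel. Explaining the empirical advantage of MoM-KDE over the ordinary KDE will thus require a finer criterion than this bound.

\appendix
\begin{center}\large APPENDIX\end{center}

\section{Technical proofs}\label{app:proofs}

\paragraph{Lemma \ref{lem:kde}.} \emph{(Uniform deviation without anomalies) For $A\subseteq\calI$, $h\in(0,1)$ and $t\ge\max(1,|\log h|)$, we have $\sup_x|Z_A(K_x)|\le C_0\sqrt{t(nh^d+t)}$ with probability at least $1-e^{-2t}$.}

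\begin{proof}
Write $Z=Z_A$ and $N=nh^d+t$.

\medskip\noindent\textbf{Step 1: a summable tail bound.}
Let $|g|\le1$ and $v=nP(g^2)$. Since $e^u\le1+u+u^2$ on $[-1,1]$, each inlier satisfies $\IE e^{\pm g(X_i)}\le\exp(\pm Pg+P(g^2))$. By independence $\IE e^{\pm Z(g)}\le e^v$, and so $\IE[\cosh Z(g)-1]\le e^v-1\le ve^v$. For $\lambda\ge2$ we have $\cosh\lambda-1\ge e^\lambda/4$, and Markov's inequality gives
\begin{equation}\label{eq:tail}
\IP\big(|Z(g)|>\lambda\big)\le4v\,e^{v-\lambda}.
\end{equation}

\medskip\noindent\textbf{Step 2: dyadic brackets.}
For $j\ge0$, let $\calQ_j$ be the partition of $\IR^d$ into the cubes $h2^{-j}(z+[0,1)^d)$, $z\in\mathbb Z^d$. For each cube $Q$, define the Borel functions
\[
K_Q^+(y)=k\Big(\inf_{x\in Q}\|y-x\|/h\Big),\qquad K_Q^-(y)=k\Big(\sup_{x\in Q}\|y-x\|/h\Big).
\]
If $Q\in\calQ_0$, put $g_Q^\pm=K_Q^\pm$ and $G_Q=K_Q^+$. If $Q\in\calQ_j$ has parent $Q'\in\calQ_{j-1}$, put $g_Q^\pm=K_Q^\pm-K_{Q'}^\pm$ and $G_Q=K_{Q'}^+-K_{Q'}^-$. The interval $[K_Q^-,K_Q^+]$ shrinks with $Q$, so
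\[
K_Q^-\le K_x\le K_Q^+\ \text{ for }x\in Q,\qquad K_Q^+-K_Q^-\le G_Q,\qquad|g_Q^\pm|\le G_Q\le\kappa.
\]
We claim that, for a constant $a$ depending only on $d$ and $K$,
\begin{equation}\label{eq:brackets}
\sup_{Q\in\calQ_j}PG_Q\le aMh^d2^{-j},\qquad\sum_{Q\in\calQ_j}PG_Q\le a2^{j(d-1)}.
\end{equation}

For $\eta\in\IR$, let $k_\eta(u)=k\big((\|u\|-\eta)_+\big)$. For $0<s<\kappa$, let $r(s)=\sup\{r:k(r)>s\}$. Up to a null set, $\{k_\eta>s\}$ is the ball of radius $(r(s)+\eta)_+$. Hence, with $V$ the volume of the unit ball,
\[
F(\eta)\triangleq\int k_\eta(u)\,du=V\int_0^\kappa(r(s)+\eta)_+^d\,ds.
\]
The function $F$ is convex. It is finite because $F(0)=1$ and $(r+\eta)_+^d\le2^d(r^d+|\eta|^d)$. It is therefore Lipschitz on bounded intervals. Let $D$ be the diameter of $[0,2]^d$ for $\|\cdot\|$, and set $W_0=k_D$ and $W_j=k_{D2^{-j}}-k_{-D2^{-j}}$ for $j\ge1$. Then $\int W_j\le a2^{-j}$ for all $j\ge0$ and a suitable $a$. By the triangle inequality,
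\[
G_Q(y)\le W_j\big((y-x)/h\big)\qquad\text{whenever }x\in Q\in\calQ_j.
\]
Integrating in $y$ against $f\le M$ gives the first half of \eqref{eq:brackets}. Integrating instead in $x\in Q$ and summing over $Q$ gives $(h2^{-j})^d\sum_QG_Q(y)\le ah^d2^{-j}$ for every $y$, and hence the second half.

\medskip\noindent\textbf{Step 3: union bound.}
Let $\theta_j=\sqrt{2^jt/N}$, and let $J\ge0$ be the largest index with $\theta_J\le1$. For $j\le J$, $Q\in\calQ_j$ and either sign, apply \eqref{eq:tail} with
\[
g=\theta_jg_Q^\pm/\kappa,\qquad\lambda=b(j+1)t,\qquad\text{where}\quad b=d+4+a(M+8)/\kappa.
\]
Since $(g_Q^\pm)^2\le\kappa G_Q$ and $n/N\le h^{-d}$, the corresponding $v$ is at most $v_Q\triangleq2^jt\,PG_Q/(\kappa h^d)$. By \eqref{eq:brackets} and $t\ge\max(1,|\log h|)$,
\[
v_Q\le\frac{aM}{\kappa}\,t,\qquad\sum_{Q\in\calQ_j}v_Q\le\frac a\kappa\,t\,(2^j/h)^d\le\frac a\kappa\,e^{(d+1)(j+1)t}.
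\]
The bounds \eqref{eq:tail} for all cubes of $\calQ_j$ and both signs thus add up to at most
\[
\frac{8a}{\kappa}\exp\Big(-\Big(3+\frac{8a}{\kappa}\Big)(j+1)t\Big)\le e^{-3(j+1)t}.
\]
The sum over $j$ is at most $e^{-2t}$. So, with probability at least $1-e^{-2t}$,
\begin{equation}\label{eq:good}
|Z(g_Q^\pm)|\le\kappa b\,(j+1)2^{-j/2}\sqrt{tN}\qquad\text{for all }j\le J\text{ and }Q\in\calQ_j.
\end{equation}

\medskip\noindent\textbf{Step 4: telescoping.}
Assume \eqref{eq:good}. Given $x$, let $Q_j\in\calQ_j$ be the cube containing it. Then $K_{Q_J}^\pm=\sum_{j\le J}g_{Q_j}^\pm$. As $\sum_{j\ge0}(j+1)2^{-j/2}<12$, we get $|Z(K_{Q_J}^\pm)|\le12\kappa b\sqrt{tN}$. Since $K_x$ lies between $K_{Q_J}^-$ and $K_{Q_J}^+$,
\[
Z(K_{Q_J}^-)-nPG_{Q_J}\le Z(K_x)\le Z(K_{Q_J}^+)+nPG_{Q_J}.
\]
Finally, \eqref{eq:brackets} and $\theta_{J+1}>1$ give $nPG_{Q_J}\le aMN2^{-J}\le2aMt\le2aM\sqrt{tN}$. The lemma follows with $C_0=12\kappa b+2aM$.
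\end{proof}

\paragraph{Proposition \ref{prop:general}.} \emph{($L_\infty$ error bound for any number of outliers) For $h\in(0,1)$ and $t\ge\max(S,|\log h|)$, inequality \eqref{eq:general} holds with probability at least $1-e^{-t}$.}

\begin{proof}
Apply Lemma~\ref{lem:kde} to $A=T\cap\calI$ for each $T\in\calT$. The total failure probability is at most $2^Se^{-2t}\le e^{-t}$. For all $T\in\calT$ and $x\in\IR^d$,
\[
\hat f_T(x)-f(x)=\frac{Z_{T\cap\calI}(K_x)+Z_{T\cap\calO}(K_x)}{|T|h^d}+\int K(u)\big(f(x+hu)-f(x)\big)\,du.
\]
Here $|T|\ge n/2$, and $|Z_{T\cap\calO}(K_x)|\le\kappa|\calO|$ because $0\le K_x\le\kappa$. By the H\"older condition, the integral is at most $C_2h^\alpha$ in absolute value. So, outside the failure event, every $|\hat f_T(x)-f(x)|$ is bounded by the right-hand side of \eqref{eq:general}. By \eqref{eq:sandwich}, so is $|\fmom(x)-f(x)|$.
\end{proof}

\paragraph{Proposition \ref{prop:main}.} \emph{(The error bound of Humbert, Le Bars, Minvielle and Vayatis) If \eqref{eq:small} holds, $S>(2+\delta)|\calO|$ and $nh^d\ge S\max(\gamma,|\log h|)$, then \eqref{eq:main} holds with probability at least $1-e^{-S}\ge1-\exp(-2\Delta^2S)$.}

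\begin{proof}
Take $t=\max(S,|\log h|)$ in Proposition~\ref{prop:general}. Since $0<\Delta<1/2$, we have $t\ge S\ge2\Delta^2S$, which gives the probability. Let $\tau=t/(nh^d)$. From $\gamma>1/2$, the condition on $nh^d$ and \eqref{eq:small}, we obtain $\tau\le2$ and $t\le3S\gamma|\log h|$. As $2|\calO|\le t$, the first term of \eqref{eq:general} is at most
\[
2C_0\sqrt{\tau(1+\tau)}+\kappa\tau\le\big(2\sqrt3\,C_0+\sqrt2\,\kappa\big)\sqrt\tau\le(6C_0+3\kappa)\sqrt{\frac{S\gamma|\log h|}{nh^d}}.\qedhere
\]
\end{proof}

\section{Additional result}

The following example plays no part in the proofs. It shows that letting the threshold on $\delta$ depend on $h$ loses nothing, because the statement is false otherwise.

\begin{Example}\label{ex:h}(No fixed $\delta$ works for all $h\in(0,1)$)
\normalfont
Let $d=1$, $\calO=\emptyset$, $K=\frac12\mathbf 1_{[-1,1]}$ and $f(x)=(\frac12-\frac{|x|}4)_+$, so that $\alpha=1$, $L=1/4$ and $C_2=1/8$. Fix any $\delta>0$ and any constant $C_1$. Choose $S$ odd with $\exp(-2\Delta^2S)<1/3$, and let $n=Sm$.

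At $h=1$, the variables $2m\hat f_{B_s}(0)$ are independent and binomial with parameters $m$ and $3/4$. Let $E$ be the event that their median is below $3m/4$, that is, that $f(0)-\fmom(0)>1/8$ at $h=1$. By the central limit theorem, $\IP(E)\to1/2$ as $m\to\infty$. Fix $m>\gamma$ with $\IP(E)>1/3$.

Now let $h\uparrow1$. Both conditions on $nh^d$ eventually hold, $\fmom(0)$ converges almost surely to its value at $h=1$, and the right-hand side of \eqref{eq:main} tends to $1/8$. By Fatou's lemma, for $h$ close to $1$, inequality \eqref{eq:main} fails with probability greater than $1/3>\exp(-2\Delta^2S)$.
\end{Example}

\end{document}
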